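# The Number of Visible Phases in Learning and the Cost of Optimal Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the generalization error of a linear machine with $d$ output weights can change direction during gradient descent on a given sample, with a learning rate at most the reciprocal of the largest empirical eigenvalue. A rise or fall is counted only if it is at least a fraction $\eta$ of the largest error on the trajectory. Suppose that $\eta$ is below an absolute constant and that the empirical covariance has condition number at most $\kappa$, where $\kappa\ge21$. We show that the worst-case number of such phases is, up to absolute constant factors,

$$\min\Big\{\,d^2,\ \ d\,\big(\ln\tfrac1\eta\big)^{2/3},\ \ d+\ln\tfrac1\eta\,\ln\kappa\,\Big\}.$$

The same expression gives the worst-case number of exact evaluations of the generalization error that a deterministic procedure needs to find an $\eta$-optimal stopping time. Choosing the evaluations adaptively saves at most a constant factor.

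The exponent $2/3$ persists when the empirical and true covariances agree within a factor $1+\tau$, provided $\eta\le(\tau/d)^4$. When the two covariances are equal, there are at most $2d$ phases at any resolution.

## 1 INTRODUCTION

Wang, Venkatesh and Judd [13] divide the training of a linear machine into three phases. In their large-sample formula the generalization error first falls, then passes through a window containing the optimal stopping time, and finally rises. They give a sufficient condition for the minimum to be unique and otherwise leave the shape of the curve inside the window open. We ask how far a description by a few monotone phases can be carried for the exact curve of a given sample, and how much must be measured to locate its minimum.

Several minima are known to be possible. Baldi and Chauvin [1] found this in linear networks, and repeated descent in training time was later observed in deep networks [7]. Heckel and Yilmaz [6] explain it as a superposition of one U-shaped curve per feature. Related mechanisms are analysed in [2, 9, 11], and curves with many descents in the model size are constructed in [4].

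The formulas of [6, 13] replace the empirical covariance by the true one. They then contain only $2d$ exponentials, so the classical bound on zeros of exponential sums [10] allows at most $2d$ monotone stretches. The exact curve also contains a term for each pair of eigenvalues, and the same argument allows $d(d+3)/2$ stretches. That bound counts every oscillation, however shallow. We know of no earlier result that determines how the count depends on the depth.

We determine this dependence up to absolute constants. Section 2 sets up the problem, and Section 3 states the main theorem and its consequences. Section 4 proves the upper bounds by showing that the curve has a small effective size at finite resolution. Section 5 constructs machines that attain them.

Several of the tools are classical. The use of contour integrals and Blaschke products to estimate exponential sums follows Newman [8]; see also [3]. Products of such sums were studied by Erdélyi [5], who bounded their derivatives. We also use the Hardy–Littlewood covering argument, interpolation at Fekete points, and the null-space adversary of information-based complexity [12].

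## 2 THE LEARNING MACHINE

We use the model of [13]. Examples satisfy $y=\psi(X)'\alpha^*+\xi$, where $\psi(X)\in\mathbb R^d$ and the noise has conditional mean zero and variance $\sigma^2$. With $\Phi=\mathbf E\,\psi(X)\psi(X)'$, the generalization error of a weight vector $w$ is

$$\mathcal E(w)=\sigma^2+(w-\alpha^*)'\Phi(w-\alpha^*).$$

A sample of size $n$ has empirical covariance $\hat\Phi$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d>0$, and least squares solution $\hat\alpha$. Gradient descent with learning rate $0<\epsilon\le1/\hat\lambda_1$ produces

$$\alpha_t=\hat\alpha+(I-\epsilon\hat\Phi)^t(\alpha_0-\hat\alpha),\qquad t=0,1,2,\dots$$

An *instance* consists of a machine, a sample, a learning rate and an initial vector. Its *condition number* is $\hat\lambda_1/\hat\lambda_d$, and its *curve* is $F(t)=\mathcal E(\alpha_t)$. Expanding $\alpha_0-\hat\alpha$ in eigenvectors of $\hat\Phi$ gives

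$$F(t)=\|f(t)\|^2,\qquad f(t)=c_0+\sum_{i=1}^dc_i(1-b_i)^t,\qquad b_i=\epsilon\hat\lambda_i\in(0,1],\tag{1}$$

where the $c_i$ are vectors in a Euclidean space. The following converse holds.

**Lemma 2.1** *Let $b_1,\dots,b_d\in(0,1)$ and $\delta_1,\dots,\delta_d\ne0$, and let $c_0,\dots,c_d$ be linearly independent. Then (1) is the curve of an instance with $\epsilon=1$, $\alpha_0=\delta$, $\hat\Phi=\mathrm{diag}(b_i)$ and $\Phi_{ij}=c_i'c_j/(\delta_i\delta_j)$. The sample depends only on the $b_i$.*

*Proof.* Take a sample with this $\hat\Phi$ and with $\hat\alpha=0$. Write $c_0=c^\perp-\sum_i\alpha_i^*c_i/\delta_i$, where $c^\perp$ is orthogonal to $c_1,\dots,c_d$. This defines $\alpha^*$, and we put $\sigma=\|c^\perp\|>0$. The $i$th coordinate of $\alpha_t$ is $\delta_i(1-b_i)^t$, so $\mathcal E(\alpha_t)=\|f(t)\|^2$. With Gaussian features and noise, every sample lies in the support of the model. □

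We say that a nonzero curve has *$N$ phases at resolution $\eta$* if there are epochs $t_0<\dots<t_N$ such that the differences $F(t_k)-F(t_{k-1})$ alternate in sign and have absolute value at least $\eta\sup_tF(t)$. Let $P(d,\eta,\kappa)$ be the largest such $N$ over all instances with condition number at most $\kappa$.

A *stopping procedure* is deterministic. It is given the sample, $\epsilon$ and $\alpha_0$, and hence the whole trajectory. It is promised that $F\le1$, but it is not told $\Phi$, $\alpha^*$ or $\sigma$. It may ask for the exact value of $F$ at adaptively chosen epochs, called *checkpoints*. It must return an epoch $t$ with $F(t)\le\inf F+\eta$. Let $Q(d,\eta,\kappa)$ be the smallest number of checkpoints that suffices for all instances with condition number at most $\kappa$.

An *exponential space* is the span of functions $t^l\beta^t$, $0\le l<m_\beta$, where $\beta$ ranges over a finite set of positive numbers. Such a space is closed under differentiation. We need two classical facts.

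**(F1)** A nonzero member of an exponential space of dimension $N$ has at most $N-1$ real zeros [10, Part V].

**(F2)** If $\Lambda$ is a set of $N$ positive numbers, the span of $1$ and the $e^{-\mu t}$, $\mu\in\Lambda$, contains a function bounded by $1$ on $[0,\infty]$ that takes the values $\pm1$ alternately at $N+1$ points. This is the Chebyshev polynomial of the space [3, Section 3.3].

Throughout, $L=\ln(1/\eta)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such factors. We always assume $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant.

## 3 GENERALIZATION DYNAMICS AT FINITE RESOLUTION

### 3.1 MAIN THEOREM

**Theorem 3.1** *For all $d\ge1$, $\kappa\ge21$ and $\eta\le\eta_0$,*

$$P(d,\eta,\kappa)\ \asymp\ Q(d,\eta,\kappa)\ \asymp\ S(d,\eta,\kappa)\equiv\min\{d^2,\ dL^{2/3},\ d+L\ln\kappa\}.$$

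*The upper bound on $Q$ is attained by checkpoints that are fixed in advance and depend only on $\eta$ and the numbers $\epsilon\hat\lambda_i$.*

The upper bounds use only the form (1). They therefore also hold for the squared error on any validation set, and for the generalization error averaged over the label noise with the inputs held fixed.

The lower bounds concern the worst instance. The next result shows that the exponent $2/3$ does not require $\hat\Phi$ to be far from $\Phi$.

**Theorem 3.2** *Let $0<\tau\le1$, $d\ge12$, $\kappa\ge42$ and $\eta\le\min\{\eta_0,(\tau/d)^4\}$. Restrict the definitions of $P$ and $Q$ to instances with $\hat\Phi\preceq\Phi\preceq(1+\tau)\hat\Phi$. Then both quantities are of order*

$$\min\{d^2,\ dL^{2/3},\ L\ln\kappa\}.$$

If $\Phi=\hat\Phi$, the vectors $c_1,\dots,c_d$ are orthogonal. The curve then has at most $2d$ nonconstant exponentials, and by (F1) at most $2d$ phases. A relative mismatch as small as $d\,\eta^{1/4}$ is thus enough to change the law.

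### 3.2 THREE REGIMES OF RESOLUTION

Suppose first that the condition number is unrestricted. Theorem 3.1 gives three regimes.

1. At a fixed small resolution, the worst case has order $d$ phases.
2. As the resolution is refined, the number of phases per weight grows like $L^{2/3}$. At $\eta=1/n$, the scale on which [13] studies overtraining, the worst case has order $d\min\{d,(\ln n)^{2/3}\}$ phases.
3. The growth ends when $L$ reaches order $d^{3/2}$. This many bits of precision are necessary and sufficient to see order $d^2$ phases.

For a bounded condition number the growth is much slower. Beyond order $d$ phases, each further phase costs a constant number of bits.

Many phases can also occur with high probability, if the input distribution is allowed to depend on $n$.

**Corollary 3.3** *Let $d\ge2$ and $\eta\le\eta_0/5$. There are $\Phi$, $\alpha^*$, $\alpha_0$ and, for each $n$, an input distribution with second moment matrix $\Phi$, with the following property. With $\epsilon=1$ and standard Gaussian noise, the curve of an i.i.d. sample of size $n$ has at least $c\min\{d^2,dL^{2/3}\}$ phases at resolution $\eta$, with probability tending to one.*

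## 4 THE EFFECTIVE SIZE OF THE CURVE

In [13] an effective size measures how much of the machine is in use at a given time. Here we need the number of functions required to describe the whole curve to a given accuracy.

**Theorem 4.1** *Let $b_1,\dots,b_d\in(0,1]$ have ratios at most $\kappa$, where $\kappa\ge21$. The epochs can be partitioned into finitely many intervals $I$, each with an exponential space $V_I$ of dimension $N_I\ge1$, so that:*

1. $\sum_IN_I\le C\,S(d,\eta,\kappa)$;
2. *the members of $V_I$ are bounded on $I$;*
3. *every $F\le1$ of the form (1) is within $\eta/(8N_I)$ of some member of $V_I$ at all epochs of $I$.*

*The intervals and spaces depend only on $\eta$ and the $b_i$.*

The exponent comes from the following balance. At most order $d/s$ octaves of time see a density of more than $s$ eigenvalues per octave, and each of them costs about $L$ functions. The remaining time splits into order $d/s^2$ intervals, on each of which $f$ is described to accuracy $e^{-s^3}$ by order $s^2$ functions, and $F$ by order $s^4$. The total is $dL/s+ds^2$, and we take $s\approx L^{1/3}$.

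### 4.1 SEPARATING FAST AND SLOW MODES

A bounded $f$ can have very large coefficients that cancel. We first control this cancellation. Put

$$\chi(x)=\ln\coth(|x|/3).$$

This function decreases in $|x|$ and is integrable. It satisfies $\chi(x)\le\ln(1+3/|x|)$, and $\chi(x)\le Ce^{-2|x|/3}$ for $|x|\ge1/2$.

**Lemma 4.2** *Let $G(z)=c_0+\sum_ic_iz/(z-b_i)$, with distinct $b_i>0$. Suppose that $\|G(z)\|\le|z|/|\mathrm{Re}\,z|$ for $\mathrm{Re}\,z<0$. Then*

$$\|G(z)\|\le\sqrt2\prod_i\left|\frac{z^{2/3}+b_i^{2/3}}{z^{2/3}-b_i^{2/3}}\right|\qquad\text{for }|\arg z|\le3\pi/4.\tag{2}$$

*Moreover, $\|G(z)\|\le\sqrt2\exp\sum_i\chi(\ln(|z|/b_i))$ for all $z\ne0$, and*

$$\|c_i\|\le3\sqrt2\,\exp\sum_{j\ne i}\chi(\ln(b_i/b_j))\qquad(i\ge1).\tag{3}$$

*Proof.* The hypothesis gives $\|G\|\le\sqrt2$ where $|\arg z|\ge3\pi/4$. The map $z\mapsto z^{2/3}$ sends the complementary sector onto the right half-plane. Hence

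$$B(z)=\prod_i\frac{z^{2/3}-b_i^{2/3}}{z^{2/3}+b_i^{2/3}}$$

has modulus one on the boundary of that sector. The product $BG$ is analytic inside the sector and continuous up to the boundary, including $0$ and $\infty$. The maximum principle gives (2).

Each factor in (2) is at least one, and for fixed $|z|$ it is largest on the positive axis. This gives the second bound. To obtain (3), multiply (2) by $|z-b_i|/|z|$ and let $z\to b_i$. □

Now let $f$ be as in (1), with $\|f(t)\|\le1$ at all epochs. We merge equal $b_i$. For $\mathrm{Re}\,z<0$, summing geometric series gives

$$G(z)=-z\sum_{t\ge0}f(t)(1-z)^{-t-1},\qquad\text{so}\qquad\|G(z)\|\le\frac{|z|}{|1-z|-1}\le\frac{|z|}{|\mathrm{Re}\,z|}.$$

Thus Lemma 4.2 applies. Let $\nu_j$ be the number of $b_i$ in the octave $(2^{-j-1},2^{-j}]$. For a large absolute constant $C_0$, define

$$w_j=C_0\sum_l\nu_l\,2^{-2|j-l|/3}.$$

Then $\sum_jw_j\le Cd$ and $w_{j+1}\le2w_j$.

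**Lemma 4.3** *There are radii $R_j\in(2^{-j},\frac32 2^{-j})$, $j\ge0$, depending only on the $b_i$ and distinct from them, with the following property. Put*

$$f_j(t)=\sum_{R_{j+1}<b_i<R_j}c_i(1-b_i)^t,\qquad g_j(t)=c_0+\sum_{b_i<R_j}c_i(1-b_i)^t,$$

*so that $f=g_j+\sum_{l<j}f_l$. Then at every epoch*

$$\|f_j(t)\|\le2\exp(w_j-t2^{-j}/18).\tag{4}$$

*For every $T>0$ and integer $m\ge5T2^{-j}$, there is a vector polynomial $\pi$ of degree less than $m$ with*

$$\|g_j(t)-\pi(t)\|\le3e^{w_j}\,(5T2^{-j}/m)^m\qquad\text{at all epochs }t\le T.\tag{5}$$

*Proof.* If $b_i$ lies in octave $l$, the average of $\chi(\ln(r/b_i))$ over $r\in(2^{-j},\frac322^{-j})$ is at most $C2^{-2|j-l|/3}$. Choose $R_j$ so that $\sum_i\chi(\ln(R_j/b_i))$ is at most its average over this interval.

On the rays $\arg z=\pm\pi/6$, the number $\zeta=(z/b_i)^{2/3}$ satisfies $|\zeta-1|\ge\sin(\pi/9)\max\{1,|\zeta|\}$. Also $|\zeta+1|^2\le|\zeta-1|^2+4|\zeta|$. The logarithm of the $i$th factor in (2) is therefore at most $C\min\{|\zeta|,1/|\zeta|\}$.

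For $C_0$ large enough, it follows that $\|G\|\le\sqrt2e^{w_j}$ on the circle $|z|=R_j$ and on the boundary of

$$Z_j=\{z:R_{j+1}\le|z|\le R_j,\ |\arg z|\le\pi/6\}.$$

By the residue theorem, $f_j(t)$ and $g_j(t)$ equal

$$\frac1{2\pi i}\oint(1-z)^tG(z)\frac{dz}z,$$

taken over $\partial Z_j$ and over $|z|=R_j$ respectively.

On $Z_j$ we have $|1-z|^2\le1-(\sqrt3-\frac32)|z|$, so $|1-z|\le e^{-|z|/9}\le\exp(-2^{-j}/18)$. The integral of $|dz|/|z|$ over $\partial Z_j$ is less than $2\pi$. This proves (4).

For (5), replace $(1-z)^t$ on the circle by $\sum_{l<m}\binom tl(-z)^l$, which is a polynomial in $t$. The omitted terms total at most $\sum_{l\ge m}(TR_j)^l/l!\le2(eTR_j/m)^m$. □

### 4.2 PROOF OF THEOREM 4.1

We give three partitions, one for each term in $S$. In each of them $\{0\}$ is an interval by itself, so terms with $b_i=1$ can be dropped from the spaces of the other intervals. We use repeatedly that $\|f-\tilde f\|\le e_0\le1$ implies $\big|F-\|\tilde f\|^2\big|\le3e_0$. Put $\ell=72L$.

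*The bound $d^2$.* On $[1,\infty)$, $F$ lies exactly in an exponential space of bounded functions of dimension at most $(d+1)(d+2)/2$.

*The cost of one octave of time.* For $k\ge0$, let $m_k$ be the largest of $\ell$ and those numbers $2^{k-j}$, $j\ge0$, that satisfy $2^{k-j}\le36w_j$. Summing a geometric series for each $j$ gives

$$\sum_k(m_k-\ell)\le72\sum_jw_j\le Cd.\tag{6}$$

We claim that on the epochs in $[2^k,2^{k+1})$, $F$ is within $Ce^{-m_k/36}$ of a polynomial of degree at most $Cm_k$. Let $j_*$ be the least $j\ge0$ with $2^{k-j}\le m_k$. If $j_*=0$, the octave contains at most $m_k$ epochs, and we interpolate exactly.

Otherwise every $j<j_*$ has $2^{k-j}>m_k$, and hence $w_j<2^{k-j}/36$. By (4), for $t\ge2^k$,

$$\sum_{j<j_*}\|f_j(t)\|\le2\sum_{j<j_*}\exp(-2^{k-j}/36)\le Ce^{-m_k/36}.$$

Also $w_{j_*}\le2w_{j_*-1}\le m_k/9$. Applying (5) with $T=2^{k+1}$ and $m=\lceil30m_k\rceil$ approximates $g_{j_*}$ within $3e^{m_k/9}3^{-30m_k}$. This proves the claim.

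Since $m_k\ge72L$, the product of the dimension and the error is at most $CLe^{-2L}\le\eta/8$, as required.

*The bound $d+L\ln\kappa$.* Let $j_-$ and $j_+$ be the first and last indices with $\nu_j>0$. Put

$$m_*=\ell+36\max_jw_j\le C(L+d),\qquad T_-=2^{j_-}m_*,\qquad T_+=2^{j_++1}m_*.$$

We have $f=g_{j_-}$. On $[1,T_-]$, (5) with $m=\lceil15m_*\rceil$ gives a polynomial approximation with error at most $Ce^{-m_*/36}$. We also have $f=c_0+\sum_{j\le j_++1}f_j$. On $[T_+,\infty)$, (4) gives $\|f-c_0\|\le Ce^{-m_*/36}$, so constants suffice there. Both intervals meet the accuracy requirement because $m_*\ge\ell$.

Since $T_+/T_-\le4\kappa$, the remaining epochs meet at most $C\ln\kappa$ octaves. By (6), the total dimension is at most $C(d+L\ln\kappa)$.

*The bound $dL^{2/3}$.* Put $s=\lceil\ell^{1/3}\rceil$, which is large because $\eta_0$ is small. We may assume $d\ge s^2$, since otherwise the bound $d^2$ suffices. Call an integer $k\ge0$ *sparse* if

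$$\sum_{|j-k|\le r}\nu_j\le sr\qquad\text{for every integer }r\ge1.$$

All large $k$ are sparse. Each other $k$ is the center of a window of $2r+1$ integers whose total count $\sum\nu_j$ exceeds $s(2r+1)/3$. A minimal subfamily of these windows with the same union covers no integer more than twice. Hence at most $6d/s$ indices are not sparse. By (6), their octaves cost at most $C(d\ell/s+d)\le Cds^2$ in total.

If $k$ is sparse, then $\nu_l\le s(1+|l-k|)$ for all $l$, and so

$$w_j\le Cs(1+|j-k|).\tag{7}$$

Group the sparse indices by the value of $\lfloor s^{-2}\sum_{j\le k}\nu_j\rfloor$. There are at most $2d/s^2$ groups. To a group with least element $k_1$ and supremum $k_2$, assign the interval $I=[2^{k_1},2^{k_2+1})$. These intervals are disjoint and cover all sparse octaves. On $I$ we split $f$ into three parts.

The fast part is $\sum_{0\le j\le k_1-s}f_j$. By (4) and (7), its norm is at most

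$$2\sum_{r\ge s}\exp(Csr-2^r/18)\le e^{-s^3}.$$

The slow part is $g_{k_2+s}$ if $k_2<\infty$. By (5) and (7), it differs from a polynomial of degree less than $2s^2$ by at most

$$3e^{Cs^2}2^{-2s^3}\le e^{-s^3}.$$

If $k_2=\infty$, the slow part is the constant $c_0$.

We keep the remaining part exactly. Its $b_i$ lie in octaves $k_1-s$ through $k_2+s$. Sparseness of $k_1$, the grouping rule and sparseness of $k_2$ show that there are at most $s^2+s^2+s^2$ of them.

The squared norm of this approximation lies in the span of the functions

$$t^l\ \ (l<4s^2),\qquad t^l(1-b_i)^t\ \ (l<2s^2),\qquad[(1-b_i)(1-b_j)]^t,$$

where $i,j$ run over the retained modes. On the unbounded interval only $l=0$ is needed. The dimension is at most $19s^4$ and the error is at most $6e^{-s^3}$. Their product is at most $\eta/8$, because $s^3\ge72L$.

The groups cost at most $Cds^2$ in total, and $s^2\le CL^{2/3}$. □

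### 4.3 THE UPPER BOUNDS

*Phases.* Rescale so that $\sup F=1$, and suppose that $t_0<\dots<t_N$ exhibit $N$ phases. Let $M\ge2$ of these epochs lie in an interval $I$ of Theorem 4.1. The approximant in $V_I$ still has alternating increments at these epochs. Its derivative is therefore a nonzero member of $V_I$ with at least $M-2$ zeros. By (F1), $M\le N_I+1$. Summing over $I$ gives $N\le2\sum_IN_I\le CS$.

*Checkpoints.* Take a basis of the restriction of $V_I$ to the epochs of $I$. Choose as many epochs as there are basis functions, so that the absolute value of the interpolation determinant is at least half its supremum. That supremum is finite because the functions are bounded. By Cramer's rule, the Lagrange functions are bounded by $2$ on $I$.

The interpolant of $F$ at these checkpoints is then within $(1+2N_I)\eta/(8N_I)\le3\eta/8$ of $F$ throughout $I$. Thus $CS$ fixed checkpoints reconstruct the whole curve within $3\eta/8$. Any epoch at which the reconstruction is within $\eta/4$ of its infimum is $\eta$-optimal. This proves the upper bounds in Theorem 3.1.

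*Nearly equal covariances.* Suppose that $\hat\Phi\preceq\Phi\preceq2\hat\Phi$, and put $\delta=\alpha_0-\hat\alpha$. For $i\ge1$,

$$\|c_i\|^2\le2\delta'\hat\Phi\delta\le2\delta'\Phi\delta=2\|f(0)-c_0\|^2\le8.$$

Hence $\sum_{i\ge0}\|c_i\|\le4d$. Estimating term by term shows that (4) and (5) hold with every $w_j$ replaced by $\ln(4d)$. If $\eta\le d^{-4}$, then $m_*$ and every $m_k$ are at most $CL$. The second partition therefore has total dimension at most $CL\ln\kappa$. This proves the upper bounds in Theorem 3.2.

## 5 MACHINES WITH MANY PHASES

For a finite set $\Lambda$ of positive numbers, let $\mathcal B(\Lambda)$ be the set of functions

$$q(t)=q_0+\sum_{\mu\in\Lambda}q_\mu e^{-\mu t}\qquad\text{with}\qquad\sup_{t\ge0}|q(t)|\le1.$$

We shall place a small copy of all of $\mathcal B(\Lambda)$ among the curves of one training trajectory. The set $\Lambda$ can be much larger than $d$.

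### 5.1 EMBEDDING A BALL OF CURVES

**Lemma 5.1** *Let $a_1,\dots,a_d>0$ have ratios at most $\kappa$, and put $u(t)=(e^{-a_it})_{i\le d}$. Let $|\Lambda|=N$. Suppose that each $q\in\mathcal B(\Lambda)$ can be written as*

$$q=2h_q+u'E_qu,\tag{8}$$

*where $E_q$ is positive semidefinite, and $h_q\in\mathrm{span}\{1,u_1,\dots,u_d\}$ depends affinely on $q$. Suppose also that some $\rho\in[10\eta,1/10]$ satisfies $\rho h_q(t)^2\le1/10$ for all such $q$ and all $t\ge0$. Then $P(d,\eta,\kappa)\ge N$ and $Q(d,\eta,\kappa)\ge N/2$.*

*Proof.* Put $\rho_0=\rho/(10(d+1))$ and define

$$f_q=\tfrac1{\sqrt2}\Big(1+\rho h_q,\ \ \sqrt\rho\,E_q^{1/2}u,\ \ \sqrt{\rho_0}\,(1,u)\Big),\qquad F_q=\|f_q\|^2.$$

By (8),

$$2F_q=1+\rho q+\rho^2h_q^2+\rho_0(1+\|u\|^2),\qquad\text{so}\qquad0\le2F_q-1-\rho q\le\rho/5.\tag{9}$$

In particular $F_q\le1$.

The derivatives of the members of $\mathcal B(\Lambda)$ are uniformly bounded, because the space is finite-dimensional. Choose $\omega>0$ so that each $q$ varies by at most $1/4$ on intervals of length $\omega$. Put $b_i=1-e^{-\omega a_i}$. These numbers have ratios at most $\kappa$.

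The last block of $f_q$ makes its coefficient vectors linearly independent. By Lemma 2.1, with any fixed $\delta$, the sequence $F_q(\omega t)$, $t=0,1,\dots$, is the curve of an instance. The sample, the learning rate and the initial vector are the same for all $q$.

For the phases, take $q$ from (F2). There are $N+1$ epochs at which $q(\omega t)$ has alternating signs and absolute value at least $1/2$. By (9), the corresponding increments of the curve alternate and have size at least $2\rho/5\ge\eta$. Hence $P\ge N$.

For the checkpoints, run a procedure on the instance $q=0$. Suppose that it uses $t_1,\dots,t_r$ with $2r+1\le N$, and returns $t_*$. Impose the conditions

$$q(\omega t_i)=0,\qquad h_q(\omega t_i)=h_0(\omega t_i)\quad(i\le r),\qquad q(\omega t_*)=0.$$

These are at most $N$ homogeneous linear conditions on a space of dimension $N+1$. After scaling and a possible change of sign, they have a solution $q\in\mathcal B(\Lambda)$ with $\inf q=-1$.

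By (9), the procedure receives the same answers on this instance, so it again returns $t_*$. There $2F_q\ge1$. At some other epoch $q(\omega t)\le-1/2$, and so $2F_q\le1-3\rho/10$. The returned epoch misses the optimum by at least $3\rho/20>\eta$. Hence $Q\ge N/2$. □

As a first application, take $d$ distinct rates in $[1,2]$ and let $\Lambda$ consist of these rates. Take $E_q=0$, $h_q=q/2$ and $\rho=1/10$. This gives

$$P\ge d,\qquad Q\ge d/2.\tag{10}$$

### 5.2 CHOOSING THE SPECTRUM

To go beyond (10), we let $\Lambda$ consist of sums of two rates. Many distinct sums are needed, but they must not crowd together, since crowding makes the coefficients of a bounded $q$ large. We add a geometric progression to a short arithmetic progression.

**Lemma 5.2** *Let $d\ge6$ and $\kappa\ge21$, and put $H=e^{L/20}$. There are $d$ rates with ratios at most $\kappa$ and a set $\Lambda$ with*

$$|\Lambda|\ge c\min\{d^2,\ dL^{2/3},\ L\ln\kappa\}$$

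*for which (8) holds, with $E_q$ positive semidefinite and $h_q$ affine in $q$. For all $q\in\mathcal B(\Lambda)$, the operator norm of $E_q$, the coefficients of $h_q$ and $\sup_{t\ge0}|h_q(t)|$ are bounded by $H$.*

*Proof.* Let $J,k,p,m$ be positive integers, to be chosen at the end. Put $\theta=e^{k+2}$ and

$$A=\{e^{i/p}:0\le i<kp\},\qquad B=\Big\{1+\frac l{2pm}:0\le l<m\Big\},\qquad\Lambda=\bigcup_{j=0}^{J-1}\theta^j(A+B).$$

The rates of the machine are

$$\theta^jx,\qquad2\theta^jx,\qquad\theta^j(x+1)\qquad\qquad(x\in A\cup B,\ 0\le j<J).$$

There are at most $3J(kp+m)$ of them, and their ratios are at most $\theta^J\le e^{3Jk}$. Rates with different $j$ are distinct.

*Step 1: the coefficients of $q$.* The set $\Lambda$ consists of $Jkp$ clusters $\theta^j(a+B)$, each with $m$ points. For $j=0$, the cluster of $a$ lies below $5a/2$, and the gap to the next cluster is at least $a/(2p)$. Also $A+B\subset[1,e^{k+1}]$. Consecutive clusters of $\Lambda$ are therefore at least $1/(6p)$ apart on the logarithmic scale. In particular $|\Lambda|=Jkpm$.

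Let $q\in\mathcal B(\Lambda)$. For $\mathrm{Re}\,z<0$,

$$q_0+\sum_\mu q_\mu\frac z{z-\mu}=-z\int_0^\infty e^{zt}q(t)\,dt,$$

and the right side has modulus at most $|z|/|\mathrm{Re}\,z|$. Thus (3) applies to each $q_\mu$.

The clusters not containing $\mu$ contribute at most $2m\sum_{r\ge1}\chi(r/(6p))\le Cmp$ to the exponent in (3). Two points $r$ places apart in one cluster have logarithmic distance at least $r/(2pme^{k+1})$. Using $m!\ge(m/e)^m$, we see that the cluster of $\mu$ contributes at most

$$2\sum_{r=1}^m\ln\frac{7pme^{k+1}}r\le2m\big(k+2+\ln(7p)\big).$$

Hence $|q_\mu|\le H_0\equiv e^{Cm(k+p)}$.

*Step 2: the decomposition.* For $x\in A\cup B$, put $v_{j,x}(t)=e^{-\theta^jxt}-e^{-\theta^jt}$. Since $1\in A$, this is a linear form in $u$. Let $E_q$ be the matrix of the quadratic form

$$u'E_qu=\sum_{j<J}\sum_{a\in A}\sum_{b\in B}\Big[q_{\theta^j(a+b)}\,v_{j,a}v_{j,b}+H_0\big(v_{j,a}^2+v_{j,b}^2\big)\Big].$$

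Each bracket is positive semidefinite by Step 1. For $j=0$,

$$v_{0,a}v_{0,b}=e^{-(a+b)t}-e^{-(a+1)t}-e^{-(b+1)t}+e^{-2t},\qquad v_{0,x}^2=e^{-2xt}-2e^{-(x+1)t}+e^{-2t},$$

and the other $j$ are rescalings of these identities. In $q-u'E_qu$ the terms $q_{\theta^j(a+b)}e^{-\theta^j(a+b)t}$ cancel. Every remaining nonconstant exponential has one of the rates of the machine. So $h_q=(q-u'E_qu)/2$ has the required form and is affine in $q$.

The matrix $E_q$ is block diagonal in $j$. Its norm and the coefficients of $h_q$ are at most $CkpmH_0$. Next, $|v_{j,x}(t)|\le e^k\,\theta^jt\,e^{-\theta^jt}$, and $\sum_j(\theta^jt\,e^{-\theta^jt})^2\le C$ for all $t\ge0$. Therefore $|h_q(t)|\le Ckpm\,e^{2k}H_0$.

All three quantities in the lemma are thus at most $e^{C_1m(k+p)}$ for an absolute constant $C_1$. This bound does not depend on $J$.

*Step 3: the parameters.* Put $D=d/6$, $L_1=L/(40C_1)$ and $K=(\ln\kappa)/3$. Each is at least one. The requirements on the number of rates, on their ratios and on $H$ hold if

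$$Jkp\le D,\qquad Jm\le D,\qquad Jk\le K,\qquad mk\le L_1,\qquad mp\le L_1.\tag{11}$$

We first solve (11) in real numbers that are at least one. Put

$$N_*=\min\{D^2,\ DL_1^{2/3},\ L_1K\},\qquad m=\max\{1,N_*/D\}.$$

Then $m\le\min\{D,L_1^{2/3}\}$ and $1\le N_*/m\le D$. The last four constraints in (11) define a connected set of triples $(J,k,p)$ containing $(1,1,1)$. The largest value of $Jkp$ on this set is

$$\frac{L_1}m\min\Big\{K,\frac{DL_1}{m^2}\Big\}\ge\min\Big\{\frac{N_*}m,D\Big\}=\frac{N_*}m.$$

So some triple has $Jkp=N_*/m$, and it also satisfies the first constraint.

Rounding all four parameters down preserves (11) and leaves $|\Lambda|=Jkpm\ge N_*/16$. If there are fewer than $d$ rates, we repeat some of them and give the copies zero coefficients in $h_q$ and $E_q$. □

### 5.3 THE LOWER BOUNDS

*Proof of Theorem 3.1.* For $d<6$, (10) suffices. Otherwise apply Lemmas 5.2 and 5.1 with $\rho=1/(10H^2)=\eta^{1/10}/10\ge10\eta$. Combine the result with (10), using

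$$S\le d+\min\{d^2,\ dL^{2/3},\ L\ln\kappa\}.$$

The upper bounds were proved in Section 4.3. □

*Proof of Theorem 3.2.* Apply Lemma 5.2 with $\lfloor d/2\rfloor$ and $\kappa/2$. For each resulting rate $a$, add a coordinate with rate $2a$, and pad to $d$ coordinates. Let $\Pi$ be the coordinate projection onto the original rates, and put $M=H/\tau$. Make the replacements

$$E_q\to E_q+M\Pi,\qquad h_q\to h_q-\frac M2\sum_ae^{-2at}.$$

Identity (8) is preserved. The new $h_q$ is bounded by $dM$, and so is the Euclidean norm of its vector $\hat h$ of nonconstant coefficients. Take

$$\rho=\frac\tau{10(d+1)d^2M^2}\ge\frac{(\tau/d)^3}{20H^2}\ge\frac{\eta^{17/20}}{20}\ge10\eta.$$

The hypotheses of Lemma 5.1 hold. It remains to check that its instances belong to the restricted class.

With $E_q$ denoting the original matrix, the Gram matrix of the coefficients $c_1,\dots,c_d$ of $f_q$ is

$$D_0+\tfrac12\big(\rho E_q+\rho^2\hat h\hat h'\big),\qquad\text{where}\quad D_0=\tfrac12(\rho M\Pi+\rho_0I).$$

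We have $E_q\preceq\tau M\Pi$ and $\rho^2\hat h\hat h'\preceq\tau\rho_0I$. The Gram matrix therefore lies between $D_0$ and $(1+\tau)D_0$. The matrix $D_0$ is diagonal and does not depend on $q$. Choosing $\delta_i=((D_0)_{ii}/b_i)^{1/2}$ in Lemma 2.1 gives $\hat\Phi\preceq\Phi\preceq(1+\tau)\hat\Phi$ for every $q$. □

*Proof of Corollary 3.3.* Use the construction for Theorem 3.1 with $d-1$ weights, resolution $5\eta$ and $\kappa$ large. It gives an $f$ with $\|f\|\le1$, linearly independent $c_0,\dots,c_{d-1}$, and all $b_i<1$. The curve $\|f\|^2$ has $N\ge c\min\{d^2,dL^{2/3}\}$ alternating increments of size at least $5\eta$.

Replace the constant term by a slow mode, setting $\tilde f(t)=\sum_{i=0}^{d-1}c_i(1-b_i)^t$. Then $\|\tilde f\|\le2$. For small $b_0>0$, the same $N$ increments of $\|\tilde f\|^2$ alternate and exceed $4.5\eta$ in size.

Let $\Sigma=\mathrm{diag}(b_0,\dots,b_{d-1})$. Let $\Phi$ be $M$ times the Gram matrix of the $c_i$, with $M\ge2$ so large that $\Phi\succeq\Sigma$. Take $\alpha_0-\alpha^*=(1,\dots,1)'$. Draw $\psi(X)$ from $N(0,\Sigma)$ with probability $1-n^{-2}$, and otherwise from $N(0,\Sigma+n^2(\Phi-\Sigma))$. Its second moment matrix is $\Phi$.

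With probability at least $1-1/n$, the whole sample comes from the first component. Hence $\hat\Phi\to\Sigma$ and $\hat\alpha\to\alpha^*$ in probability. Since $\|I-\Sigma\|<1$, the curve converges in probability, uniformly in $t$, to $1+M\|\tilde f(t)\|^2$. This limit is at most $4.5M$ and has $N$ alternating increments of size exceeding $4.5\eta M$. □

## 6 CONCLUDING REMARKS

The picture of [13] extends to the exact curve of any sample in a quantitative form. At fixed resolution there are at most order $d$ phases, and order $d$ checkpoints locate a nearly optimal stopping time. At finer resolution the interactions between eigendirections become visible, and a formula that identifies $\hat\Phi$ with $\Phi$ omits them. With unrestricted conditioning they raise both worst-case counts by a factor of order $\min\{d,(\ln1/\eta)^{2/3}\}$.

The lower bounds are worst-case statements, and we have not optimized the constants. Corollary 3.3 uses rare inputs of large norm, so it does not describe typical samples from one fixed, well-behaved distribution. Our upper bounds do not cover the curve averaged over the inputs, which is a mixture of curves with different rates. The cost of randomized stopping procedures is also left open.
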